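# MEMORY: Sharp Limits of Memoryless Priors, and How the Memorized Prior Escapes Them, in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The pFedBreD framework of Shi et al. gives each client its own prior. Its analysis treats the prior as a function of the current global model, and yields an unaccelerated rate down to an error floor. We determine how far such *memoryless* priors can go on a fixed strongly convex Moreau-envelope objective with condition number $\kappa$. The lower bounds concern at least three deterministic, fully participating clients with unlimited local computation.

With an averaging server, no round-independent memoryless rule has a floor-free rate better than $(\kappa-1)/(\kappa+1)$. Continuity is not assumed. For smooth rules shared by all clients, we find the exact floor that a faster rate costs. With any deterministic server, methods whose broadcasts and averaged uploads rest at the optimum cannot beat $1-1/\sqrt\kappa$ in high dimension.

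In contrast, the *memorized* prior of Shi et al., with one exact proximal step per round and new hyper-parameters, has no floor and attains the rate $1-(1+o(1))\sqrt{2/\kappa}$. We also bound its error under client sampling.

## 1 Introduction

Personalized federated learning (PFL) trains one model per client and couples the models through a global one. In pFedMe [2], the global model is the mean of a Gaussian prior shared by all clients. Shi et al. [1] argue that this discards client-specific information, and their framework pFedBreD lets each client shift the mean.

Their Theorem 1 needs order $\kappa$ rounds to reduce the initial error by a constant factor. It also contains a term, caused by the prior, that does not decay. The proof models the prior as a fixed map $\mu_i(w)$. However, their *memorized envelope gradient* strategy (**meg**) reuses the local model of the previous round, and this memory is absent from the analysis. Two questions follow: 1) how much could a better map $\mu_i(w)$ improve the guarantee, and 2) does the memory matter?

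To compare priors, we hold the target problem fixed. Our contributions are as follows:

- **Sharp limits without memory.** A memoryless method that rests at the optimum reveals nothing beyond the global gradient, whatever its clients compute. This gives the first two rows of Table 1 (Theorem 1).
- **The price of a floor.** Among smooth, round-independent memoryless rules shared by all clients, the best trade-off between rate and floor under averaging is attained by pFedMe with a retuned regularizer (Theorem 2).
- **An example that escapes.** The unmodified **meg** iteration converges without a floor, at a rate that passes both lower bounds (Theorems 3 and 4). With one local step, tuning it further can save at most a factor of about $\sqrt2$ in rounds (Theorem 5).

*Table 1: Floor-free contraction per round, with deterministic clients and full participation.*

| Memory | Rate | Status |
|---|---|---|
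| None (round-independent rule, averaging) | $(\kappa-1)/(\kappa+1)$ | optimal for $N\ge3$ |
| Server only (consistent methods, Section 3) | $1-1/\sqrt\kappa$ | optimal for $N\ge3$ in high dimension |
| The **meg** prior, averaging | $1-(1+o(1))\sqrt{2/\kappa}$ | exact for our tuning, $\kappa\ge13$ |

## 2 Related Works

**Stateless Local Updates.** Pathak and Wainwright [3] show that FedAvg and FedProx have incorrect fixed points. Charles and Konečný [4] study the trade-off between this bias and conditioning on quadratics. Closest to Theorem 2 is Wang [5], who obtains a sharp frontier for a fixed positive filter shared by the clients, with a proximal upper bound that extends beyond quadratics. The frontier viewpoint and its proximal attainment come from these works. Our lower bound removes the filter assumption.

**Lower Bounds for Restricted Methods.** The rate $(\kappa-1)/(\kappa+1)$ is a known barrier for classes of stationary one-step linear methods [6]. Frugal resolvent splittings of three or more operators need extra state [7]. Both results prescribe the algebraic form of the update, whereas Theorem 1 allows any function of the entire local loss. Its second part is a reduction to the oracle bound of Drori and Taylor [8]. Our additivity argument follows Gauss's characterization of the normal law through the sample mean.

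**Accelerated Federated Learning.** Order $\sqrt\kappa$ is the optimal round complexity for span-based PFL methods [9]. FedSplit [3], applied to the envelopes, attains $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ using client state. That is faster than Theorem 3, so we claim no speed record. What is new is the separation from all consistent memoryless methods, and that **meg** already achieves it. Rates shaped like Theorem 4 are known for accelerated minibatch SGD [10]. Our proof uses the off-by-one inequality of [11], as does the analysis of triple momentum [12].

## 3 Preliminary

**Target Problem.** There are $N$ clients. Each loss $f_i$ on $\mathbb R^d$ is closed, $m_f$-strongly convex and $L_f$-smooth, with $0<m_f<L_f$. Fix $\lambda_0>0$ and set
$$F_i(w)=\min_\theta\Big\{f_i(\theta)+\frac{\lambda_0}2|\theta-w|^2\Big\},\qquad F=\frac1N\sum_iF_i .$$
This is the objective of [1] with the unshifted Gaussian prior. We allow either $L_f=\infty$ (nonsmooth losses) or $\lambda_0=\infty$ (ordinary federated learning). Define
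$$\frac1m=\frac1{m_f}+\frac1{\lambda_0},\qquad \frac1L=\frac1{L_f}+\frac1{\lambda_0},\qquad \kappa=\frac Lm .$$
Since $F_i^*=f_i^*+|\cdot|^2/(2\lambda_0)$, the map $f_i\mapsto F_i$ is a bijection onto the class $\mathcal F_{m,L}$ of $m$-strongly convex, $L$-smooth functions. We may therefore specify an instance by its envelopes.

Let $w^*$ minimize $F$. Put $g_i=\nabla F_i(w^*)$ and $\sigma^2=\frac1N\sum_i|g_i|^2$. The optimal personalized models are $\theta_i^*=w^*-g_i/\lambda_0$. A bar denotes the average over all clients.

**Memoryless Methods.** In round $t$ the server broadcasts $w^t\in\mathbb R^d$, and client $i$ uploads
$$z_i^t=U_i^t(f_i,w^t)\in\mathbb R^d,$$
where $U_i^t$ is an arbitrary deterministic map. This covers Algorithm 1 of [1] with any map $\mu_i(w)$, any Bregman divergence and any number of local steps, provided local solves are deterministic and use nothing from earlier rounds.

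The *averaging server* sets $w^{t+1}=(1-\beta)w^t+\beta\bar z^t$ for a fixed $\beta>0$. A *general server* computes $w^{t+1}$ as any deterministic function of $w^0,\bar z^0,\dots,\bar z^t$.

Let $\mathrm{err}_T\in[0,\infty]$ be the least constant such that
$$|w^T-w^*|\le \mathrm{err}_T\,|w^0-w^*|$$
for all instances and starting points. A method is *consistent* if $w^0=w^*$ implies $w^t=\bar z^t=w^*$ for all $t$. With an averaging server, every floor-free guarantee of this form implies consistency.

**The Memorized Prior.** With a Gaussian prior and one local step, the first-order **meg** method of [1] is
$$\begin{aligned}
\mu_i^t&=w^t-\eta\,(z_i^{t-1}-\theta_i^{t-1}),&\qquad \theta_i^t&=\arg\min_\theta\big\{f_i(\theta)+\tfrac\lambda2|\theta-\mu_i^t|^2\big\},\\
z_i^t&=w^t-\alpha\lambda(\mu_i^t-\theta_i^t),& w^{t+1}&=(1-\beta)w^t+\frac\beta S\sum_{i\in\mathcal S^t}z_i^t .
\end{aligned}\tag{1}$$
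As in [1], every client computes in every round. The sets $\mathcal S^t$ are independent uniform subsets of size $S$.

## 4 Methodology

**Without Memory: Only the Gradient Gets Through.** In a consistent memoryless method, the local updates must cancel whenever the local gradients cancel. With three or more clients this is Cauchy's functional equation, and Lemma 1 gives
$$\bar z^t=w^t-A^t_{w^t}\big(\nabla F(w^t)\big)\tag{2}$$
for additive maps $A^t_w$ that do not depend on the losses.

This alone does not exclude acceleration. Step-size schedules accelerate gradient descent [13], and a discontinuous $A_w$ might read a schedule from the digits of $w$. We exclude this by steering the iterates into a locally dense set on which $A_w$ is almost constant.

**With Memory: A Moving Average of Gradients.** In Eq. (1), write
$$q_i^t=\mu_i^t-w^t,\qquad h_i^t=\lambda(\mu_i^t-\theta_i^t),\qquad c=\frac1\lambda-\frac1{\lambda_0},\qquad s=\alpha\beta .$$
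Because $h_i^t\in\partial f_i(\theta_i^t)$, we have $h_i^t=\nabla F_i(\theta_i^t+h_i^t/\lambda_0)$. Substitution also gives $q_i^{t+1}=\eta q_i^t+\eta(\alpha-1/\lambda)h_i^t$.

Call the parameters *calibrated* if $0<\eta<1$ and $\eta(\alpha-1/\lambda)=(1-\eta)c$. Then Eq. (1) becomes
$$h_i^t=\nabla F_i(w^t+q_i^t-ch_i^t),\qquad q_i^{t+1}=\eta q_i^t+(1-\eta)c\,h_i^t,\qquad w^{t+1}=w^t-\frac sS\sum_{i\in\mathcal S^t}h_i^t. \tag{3}$$
For $S=N$, the unique fixed point is $w=w^*$, $q_i=cg_i$. A positive $c$ smooths the local problems and permits a long server step, while the memory cancels the bias of that smoothing.

## 5 Framework Design

**Limits of Memoryless Priors.** All proofs are in Appendix A.

**Theorem 1 (floor-free bound).** *Consider a memoryless method with $N\ge3$ fully participating clients.*

*(a) Suppose the rules do not depend on $t$, the server averages, and $\mathrm{err}_1<\infty$. Then, for every $d$ and $T$,*
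$$\mathrm{err}_T\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T .$$

*(b) Suppose the method is consistent, with possibly round-dependent rules and a general server. Then, for $d\ge2T+1$,*
$$\mathrm{err}_T\ge\big(1-1/\sqrt\kappa\big)^T.$$

Gradient descent on $F$ with step $2/(m+L)$, which is pFedMe with one local step, attains (a). Triple momentum [12] at the server attains the rate in (b).

For the next theorem, call a rule $U$ *smooth* if $U(f,w)$ is $C^1$ in $(w,a)$ when $f$ has envelope $\frac\ell2|\cdot-a|^2$, for $\ell\in\{m,L\}$.

**Theorem 2 (rate and floor).** *Let all clients use one smooth, round-independent memoryless rule, with full participation and an averaging server. Let $0\le r<1$. Suppose that, for every $N$ and every starting point:*

1. *on instances with $\sigma=0$, $|w^t-w^*|\le C r^t|w^0-w^*|$, where $C$ may depend on the instance;*
2. *on all instances, $\limsup_t|w^t-w^*|\le b\sigma$.*

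*Then, with $K=(1+r)/(1-r)$,*
$$b\ge\frac{\kappa-K}{2L\sqrt K}.$$
*For $1<K\le\kappa$, equality is attained by the shared prior $\mu_i=w$ with one local step and a retuned $\lambda$.*

**Implementation: Tuning the Memorized Prior.** Given $\hat m>0$ and $\rho\in(0,1)$, put $D=2-\rho+\rho^2$ and
$$\eta=\frac\rho{1+2\rho},\qquad c=\frac{2\rho^2(1-\rho)}{(1+2\rho)D\hat m},\qquad s=\frac{1-\rho^2}{D\hat m}. \tag{4}$$
Run Eq. (1) with $1/\lambda=1/\lambda_0+c$, $\alpha=1/\lambda_0+c/\eta$ and $\beta=s/\alpha$. These parameters are calibrated.

**Convergence Analysis.** Define
$$\Delta^t=|w^t-w^*|^2+\frac1N\sum_i|q_i^t-cg_i|^2 .$$
The proximal map is nonexpansive and sends $w^*+cg_i$ to $\theta_i^*$. Hence $\frac1N\sum_i|\theta_i^t-\theta_i^*|^2\le2\Delta^t$, so $\Delta^t$ also controls the personalized models. In the next two theorems, $C$ is an absolute constant.

**Theorem 3 (meg's global bound).** *Let $S=N$ and $\kappa\ge13$. Use Eq. (4) with $\hat m=m$ and the root $\rho\in(0,1)$ of*
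$$\kappa(1-\rho)^2=2-\rho+\rho^2 .$$
*Then $\Delta^T\le C\rho^{2T}\Delta^0$ for every instance and initial state. The rate $\rho$ is attained on a quadratic instance. It satisfies $1-\rho\ge\sqrt{7/(4\kappa)}$, and $1-\rho\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$.*

**Theorem 4 (meg with aggregation noise).** *Let $N\ge2$ and $\delta=\frac{N/S-1}{N-1}$. Use Eq. (4) with $\hat m=m/2$ and any $\rho<1$ such that $(1-\rho)^{-1}\ge10\sqrt\kappa+160\,\delta\kappa$. Then*
$$\mathbf E\Delta^T\le C\rho^{2T}\Delta^0+C(1-\rho)\frac{\delta\sigma^2}{m^2}.$$
*In particular, a suitable $\rho$ gives $\mathbf E\Delta^T\le\epsilon$ after*
$$\mathcal O\Big(\Big(\sqrt\kappa+\delta\kappa+\frac{\delta\sigma^2}{m^2\epsilon}\Big)\log\Big(2+\frac{\Delta^0}\epsilon\Big)\Big)\ \text{rounds}.$$

**Theorem 5 (limits of tuning).** *Let $S=N\ge2$ and take any calibrated parameters with $\lambda,\alpha,\beta>0$. Suppose $\Delta^t=\mathcal O(r^{2t})$, with $0<r<1$, for every instance and initial state. Then $r\ge1-2/\sqrt\kappa$. If $\alpha\lambda\le1$, then $r\ge(\kappa-1)/(\kappa+1)$.*

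**Remark 1.** In Theorems 3 and 4 we have $c\le1/\sqrt{mL}$. Empty memory, $q_i^0=0$, therefore gives $\Delta^0\le|w^0-w^*|^2+\sigma^2/(mL)$.

The local initialization $q_i^0=c\nabla F_i(w^0)$ gives $\Delta^0\le(1+\kappa)|w^0-w^*|^2$. With it, the method of Theorem 3 is consistent and has $\mathrm{err}_T=\mathcal O(\sqrt\kappa\,\rho^T)$ in every dimension. Thus the separation from Theorem 1 holds under the same criterion. By Theorem 2, a smooth memoryless rule with this rate has a floor of order at least $\sigma/(m\kappa^{1/4})$ for large $\kappa$.

**Remark 2.** In Theorem 3, $\alpha=s-1/L_f$ and $1\le\beta<4/3$. For nonsmooth losses $\beta=1$, so the server performs plain averaging. As $\kappa\to\infty$, $\eta\to1/3$ and $\alpha\lambda\to3$. Theorem 5 shows that the overshoot $\alpha\lambda>1$ is necessary for acceleration. The experiments of [1] use $\alpha\lambda\le0.6$, although with 20 local steps.

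## 6 Conclusion and Discussion

**Conclusion.** In the settings of Theorems 1 and 2, memoryless personalization cannot improve the worst-case guarantee of a tuned shared prior. The memory in **meg** removes the floor and accelerates convergence beyond what any server can obtain from consistent memoryless clients in high dimension.

**Limitations and Future Work.** Our results concern optimization of a fixed strongly convex target, and say nothing about test accuracy. The lower bounds exclude protocols that exchange additional vectors. The upper bounds assume one exact proximal step per round. The best constant $a$ in a rate $1-a/\sqrt\kappa$ for this version of **meg** lies asymptotically in $[\sqrt2,2]$, and we have not determined it.

## A Details of Theorems

### A.1 Proof Sketch

Lemma 1 reduces consistent memoryless methods to gradient methods, which leads to Theorem 1. Theorem 2 follows by linearizing around a common minimizer. Lemma 2 splits Eq. (3) into its client average and the deviations from it. Lemma 3 builds one Lyapunov function for both parts, which gives Theorems 3 and 4.

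### A.2 Related Notations

These notations are used in Lemmas 2 and 3 and in the proofs of Theorems 3 and 4. Take the parameters of Eq. (4), set $\hat L=\hat mD/(1-\rho)^2$, and assume
$$\hat m\le m,\qquad \hat L\ge L,\qquad \rho^2+\rho\ge1. \tag{5}$$
Dividing the losses, $\lambda$ and $\lambda_0$ by $\hat m$, and multiplying $\alpha$ by $\hat m$, leaves Eq. (1) unchanged. So we take $\hat m=1$. Define
$$\nu=\frac1{2+\rho},\qquad k=2\rho^2\nu,\qquad \chi=\frac{1+2\rho}{1-\rho},\qquad \gamma=\nu\hat L(1-\rho).$$
Condition (5) gives $\rho>0.618$ and $1/3<\nu<0.382$. The symbol $\lesssim$ hides absolute constants.

Give $(\mathbb R^d)^N$ the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$, with norm $\|\cdot\|$. Identify $\mathbb R^d$ with the constant tuples, so that $x=\bar x+x^\perp$ is an orthogonal decomposition. The function
$$\mathcal E(y)=\frac1N\sum_i\big[F_i(w^*+y_i)-F_i(w^*)-\langle g_i,y_i\rangle\big]$$
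is $m$-strongly convex and $L$-smooth, with minimum $0$ at $y=0$.

A subscript $t$ denotes an error:
$$w_t=w^t-w^*,\quad q_t=(q_i^t-cg_i)_i,\quad h_t=(h_i^t-g_i)_i,\quad \mu_t=w_t+q_t,\quad y_t=\mu_t-ch_t .$$
Then $h_t=\nabla\mathcal E(y_t)$ by Eq. (3). Finally, set
$$u_t=h_t-y_t,\qquad p_t=\frac{h_t-\hat Ly_t}\gamma,\qquad W_t=\chi w_t,\qquad X_t=\chi q_t,\qquad Z_t=W_t+\bar X_t,$$
$$e_t=\frac{X_t^\perp}k,\qquad \xi_t=\frac{(1-\rho)Z_t-(1-\eta)W_t}{2\rho^2},\qquad \zeta_t=\frac s{1-\rho}\Big(\frac1N\sum_ih_i^t-\frac1S\sum_{i\in\mathcal S^t}h_i^t\Big).$$
The noise $\zeta_t$ has conditional mean zero, and vanishes when $S=N$.

### A.3 Basic Propositions

**Proposition 1 (standard).** If $\phi$ is convex and $\ell$-smooth, then
$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle+\frac1{2\ell}\|\nabla\phi(y')-\nabla\phi(y)\|^2 .$$

**Proposition 2 (standard).** For $G\in\mathcal F_{m,L}$ and points $x,x'$, there is a symmetric $H$ with spectrum in $[m,L]$ such that $\nabla G(x)-\nabla G(x')=H(x-x')$. (Average the Hessian of a mollification along the segment and pass to a limit.)

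**Proposition 3 (Drori and Taylor [8]).** Let $d\ge2T+1$. For every deterministic method that makes $T$ first-order oracle calls, there are $G\in\mathcal F_{m,L}$ and a starting point $x_0\ne x^*=\arg\min G$ for which the output satisfies $|x_T-x^*|\ge(1-\sqrt{m/L})^T|x_0-x^*|$.

### A.4 Supporting Lemmas

**Lemma 1 (rigidity).** *A consistent memoryless method with $N\ge3$ satisfies Eq. (2).*

*Proof.* Fix $t$ and $w$. Consistency gives $\sum_i(w-U_i^t(f_i,w))=0$ whenever $\sum_i\nabla F_i(w)=0$.

Every vector is the gradient at $w$ of some admissible envelope. Two losses of client $i$ with the same gradient $g$ can therefore be completed to a zero sum by the same other clients. Hence $w-U_i^t(f_i,w)=\varphi_i(g)$ depends only on $g$.

We have $\sum_i\varphi_i(0)=0$. Put $A_i=\varphi_i-\varphi_i(0)$. For distinct $i,j,l$ and all $g,g'$,
$$A_i(g)+A_j(g')+A_l(-g-g')=0 .$$
Setting one argument to zero gives $A_i(g)=-A_l(-g)=A_j(g)$. So all $A_i$ equal one odd map $A$, and the display says that $A$ is additive. Additive maps commute with averaging, so $\frac1N\sum_i\varphi_i(\nabla F_i(w))=A(\nabla F(w))$. ∎

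**Lemma 2 (change of variables).** *For $t\ge0$, we have $p_t=u_t-\chi\mu_t$ and*
$$e_{t+1}=\rho e_t+p_t^\perp,\qquad u_t^\perp=p_t^\perp+ke_t, \tag{6}$$
$$\xi_{t+1}=\rho\xi_t+\bar u_t-\zeta_t,\qquad Z_{t+1}+\nu\bar p_t=-2\rho\xi_{t+1}+\zeta_t. \tag{7}$$

*Proof.* Eq. (4) gives
$$1+c=\frac{(1+\rho)(2+\rho)}{(1+2\rho)D},\qquad 1+\hat Lc=\frac{1+\rho}{(1+2\rho)(1-\rho)}=\gamma(1+c)=\frac{\hat L-1}\chi .$$
Drop the index $t$ and write $+$ for $t+1$. From $\mu=(1+c)y+cu$ we get
$$(1+c)\gamma p=(1+\hat Lc)u-(\hat L-1)\mu,$$
that is, $p=u-\chi\mu$. We also get $(1+c)h=n$, where $n:=u+(W+X)/\chi$. Eq. (3) now reads
$$W^+=W-\nu(1+2\rho)^2\bar n+(1+2\rho)\zeta,\qquad X^+=\eta X+kn .$$
Since $\eta+k/\chi=\rho-k$, the deviations satisfy $e^+=(\rho-k)e+u^\perp$. Together with $p^\perp=u^\perp-ke$, this is Eq. (6).

The averages satisfy
$$Z^+=(1-\eta)W+\eta Z-\nu(1+4\rho+2\rho^2)\bar n+(1+2\rho)\zeta,\qquad \bar n=\bar u+Z/\chi .$$
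Using $(1+\rho)(1+2\rho)-(1-\rho)(1+4\rho+2\rho^2)=2\rho^2/\nu$, we find
$$2\rho^2\xi^+=-\rho(1-\eta)W+(1-\rho)\eta Z+2\rho^2(\bar n-\zeta)=2\rho^2(\rho\xi+\bar u-\zeta).$$
Using $\bar p=\bar u-Z$ and $\eta-\nu-\nu(1+4\rho+2\rho^2)/\chi=-(1-\rho)$, we find
$$Z^++\nu\bar p=-2\rho^2\xi-2\rho\bar u+(1+2\rho)\zeta=-2\rho\xi^++\zeta .\qquad∎$$

**Lemma 3 (global iteration bound).** *Let $\phi=\mathcal E-\frac12\|\cdot\|^2$ and define*
$$\psi_t=\frac{(\hat L-1)\phi(y_t)-\frac12\|u_t\|^2}\gamma,\qquad Q(e,p)=\nu\Big[(\rho-\nu)\|e\|^2+2\nu\langle e,p\rangle+\frac{\|p\|^2}{2\rho}\Big].$$
*For $t\ge1$, let $V_t=\psi_{t-1}+|\xi_t|^2+Q(e_t,p_{t-1}^\perp)$. Then $\psi_t\ge0$, $Q(e,p)\ge\|e\|^2/100$, and*
$$\mathbf EV_{t+1}\le\rho^2\mathbf EV_t-(\rho^2-\nu)\mathbf E\psi_{t-1}+\mathbf E|\zeta_t|^2+3\mathbf E|\zeta_{t-1}|^2, \tag{8}$$
*where $\rho^2\ge\nu$. With $R_0=|W_0|+\|X_0\|$, we also have $\psi_0\lesssim R_0^2$ and $\mathbf EV_1\lesssim R_0^2+\mathbf E|\zeta_0|^2$.*

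*Proof.* Minimizing over $p$ gives $Q\ge\nu(\rho-\nu-2\rho\nu^2)\|e\|^2\ge\|e\|^2/100$. Also $\rho^2-\nu=\nu(1+\rho)(\rho^2+\rho-1)\ge0$.

By Eq. (5), $\phi$ is convex and $(\hat L-1)$-smooth. Regard $u=\nabla\phi(y)$, $p=(u-(\hat L-1)y)/\gamma$ and $\psi$ as functions of $y$. Proposition 1 rearranges to
$$\psi'\ge\psi+\langle u,p-p'\rangle\qquad\text{for all }y,y'. \tag{9}$$
Taking $y=0$ shows that $\psi'\ge0$. Now take $y=y_t$, and combine the cases $y'=0$ and $y'=y_{t-1}$ with weights $1-\nu$ and $\nu$:
$$\psi_t-\nu\psi_{t-1}+\langle u_t,p_t-\nu p_{t-1}\rangle\le0 . \tag{10}$$

*The average.* By Eq. (7), $\bar p_t-\nu\bar p_{t-1}=\bar u_t+2\rho\xi_t-\zeta_{t-1}$. Hence
$$\langle\bar u_t,\bar p_t-\nu\bar p_{t-1}\rangle=|\rho\xi_t+\bar u_t|^2-\rho^2|\xi_t|^2-\langle\bar u_t,\zeta_{t-1}\rangle .$$

*The deviations.* Write $e=e_t$, $p=p_t^\perp$ and $p'=p_{t-1}^\perp$. Expanding both sides verifies the identity
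$$\langle p+ke,\,p-\nu p'\rangle=Q(\rho e+p,p)-\rho^2Q(e,p')+\frac\nu{2\rho}\|p-\rho p'\|^2+\frac{2\nu^2}\rho(\rho^2+\rho-1)\|p\|^2 .$$
The last two terms are nonnegative. By Eq. (6), the left side is the remaining part of the inner product in Eq. (10), and $\rho e+p=e_{t+1}$. Therefore
$$\psi_t+|\rho\xi_t+\bar u_t|^2+Q(e_{t+1},p_t^\perp)\le\rho^2V_t-(\rho^2-\nu)\psi_{t-1}+\langle\bar u_t,\zeta_{t-1}\rangle .$$
The expectation of the left side is $\mathbf EV_{t+1}-\mathbf E|\zeta_t|^2$.

*The cross term.* Adding Eq. (9) to its copy with $y,y'$ exchanged gives $\langle u-u',p-p'\rangle\le0$. Since $u-p=\chi\mu$, it follows that $u$ is a 1-Lipschitz function of $\chi\mu$. The vector $\chi\mu_t$ equals $(1+2\rho)\zeta_{t-1}$ plus a term determined before $\mathcal S^{t-1}$ is drawn. So $\mathbf E\langle\bar u_t,\zeta_{t-1}\rangle\le3\mathbf E|\zeta_{t-1}|^2$, which proves Eq. (8).

*The initial values.* The Lipschitz property gives $\|u_0\|\le R_0$, and hence $\|p_0\|\le2R_0$. Eq. (9) gives $\psi_0\le-\langle u_0,p_0\rangle\le2R_0^2$. Eqs. (6) and (7) then bound $\mathbf EV_1$. ∎

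### A.5 Proof of Theorems

#### A.5.1 Proof of Theorem 1

**(a)** Since $\mathrm{err}_1<\infty$, the optimum is a fixed point and the method is consistent. After absorbing $\beta$, Lemma 1 gives the update $w\mapsto w-A_w(\nabla F(w))$.

Give all clients the envelope $\frac m2|\cdot-a|^2$ and vary $a$. This shows $|A_w(g)|\le\Lambda|g|$ with $\Lambda=(1+\mathrm{err}_1)/m$. So each $A_w$ is continuous and additive, hence linear. If some $A_w$ is singular, one of these instances has a non-optimal fixed point, and $\mathrm{err}_T\ge1$. Assume from now on that every $A_w$ is invertible.

*A set with an almost constant matrix.* Fix $0<\epsilon<\min\{1,(L-m)/2\}$. Partition $\mathbb R^d$ into finitely many sets, on each of which $A_w$ is within $\epsilon$ of one matrix of norm at most $\Lambda$. A finite union of nowhere dense sets is nowhere dense. So one of the sets, $\Omega$ with matrix $A$, is dense in an open ball $\mathcal B$. Let $a$ be the center of $\mathcal B$.

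Put $\ell_1=m+\epsilon$ and $\ell_2=L-\epsilon$. Any eigenvalue $\vartheta$ of $A$ satisfies
$$\ell_2|1-\ell_1\vartheta|+\ell_1|1-\ell_2\vartheta|\ge\ell_2-\ell_1 .$$
Hence, for some $\ell\in\{\ell_1,\ell_2\}$, the matrix $M=I-\ell A$ has spectral radius at least $r_\epsilon=(L-m-2\epsilon)/(L+m)$.

The vectors with $|M^Tx|>(r_\epsilon^T-\epsilon)|x|$, where $M^T$ is the $T$-th power, form a nonempty open cone. Choose $w^0\in\Omega$ such that $x_0=w^0-a$ lies in this cone. With $\Gamma=1+L\Lambda$, take $x_0$ so small that $(\Gamma+L+\Lambda)^T|x_0|$ is less than the radius of $\mathcal B$.

*Steering.* All clients will have the envelope
$$F(w)=\frac\ell2|w-a|^2+\sum_{t<T}\omega_t(w)\langle v_t,w-w^t\rangle .$$
Here $\omega_t$ is a smooth, compactly supported cutoff. It equals $1$ near $w^t$ and vanishes near $a,w^0,\dots,w^{t-1}$. The vector $v_t$ is small enough that its summand has Hessian norm at most $\epsilon/T$.

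Every partial sum lies in $\mathcal F_{m,L}$, has minimizer $a$, and has gradient within $\epsilon|w-a|$ of $\ell(w-a)$. Thus, while $w^t\in\Omega$, the errors $x_t=w^t-a$ satisfy
$$|x_{t+1}-Mx_t|\le\epsilon(L+\Lambda)|x_t|. \tag{11}$$
In particular, the iterates stay in $\mathcal B$.

Choose the summands in order. The $t$-th summand changes no earlier gradient, so by Lemma 1 it does not change $w^0,\dots,w^t$. As $v_t$ ranges over a small ball, $w^{t+1}$ ranges over an open subset of $\mathcal B$, because $A_{w^t}$ is invertible. We can therefore arrange that $w^{t+1}\in\Omega\setminus\{a,w^0,\dots,w^t\}$, which continues the construction.

Since $\|M\|\le\Gamma$, iterating Eq. (11) gives
$$\mathrm{err}_T\ge\frac{|x_T|}{|x_0|}\ge r_\epsilon^T-\epsilon-\big[(\Gamma+\epsilon(L+\Lambda))^T-\Gamma^T\big].$$
Let $\epsilon\to0$.

**(b)** Give all clients the same envelope $F\in\mathcal F_{m,L}$. By Lemma 1, $w^{t+1}$ is a fixed function of $w^0,\nabla F(w^0),\dots,\nabla F(w^t)$. So $w^T$ is the output of a deterministic method with $T$ gradient calls, and Proposition 3 applies. ∎

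#### A.5.2 Proof of Theorem 2

*Lower bound.* Let $d_\ell(w,a)=\beta(w-U(f,w))$, where $f$ has envelope $\frac\ell2|\cdot-a|^2$. Hypothesis 1 gives $d_\ell(a,a)=0$. Hence
$$d_\ell(w,a)=J_\ell(w-a)+o(|w|+|a|)$$
near the origin, for some matrix $J_\ell$.

Fix a rational $\pi\in(0,1)$, which will be the fraction of clients with curvature $m$. The remaining clients have curvature $L$. Let $J$ be any of $J_m$, $J_L$ and $\pi J_m+(1-\pi)J_L$. Differentiating hypothesis 1 at the common minimizer $0$ gives $\|(I-J)^t\|\le Cr^t$. So all eigenvalues of $J$ have modulus in $[1-r,1+r]$.

In particular, $|\det(J_L^{-1}J_m)|\ge K^{-d}$. Choose a unit vector $x$ with $|J_L^{-1}J_mx|\ge1/K$. Set $\tau=\pi/(1-\pi)$ and $y=-\tau J_L^{-1}J_mx$.

Center the clients of curvature $m$ at $0$, and the others at $\epsilon(x-y)$. Since $\pi J_mx+(1-\pi)J_Ly=0$, the implicit function theorem gives a fixed point $w_\epsilon=\epsilon x+o(\epsilon)$ of the iteration. With $\bar\ell=\pi m+(1-\pi)L$, direct computation gives
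$$w_\epsilon-w^*=\frac\epsilon{\bar\ell}\big(\pi mx+(1-\pi)Ly\big)+o(\epsilon),\qquad \sigma=\frac\epsilon{\bar\ell}\,mL\sqrt{\pi(1-\pi)}\,|x-y| .$$
Start at $w_\epsilon$, apply hypothesis 2, and let $\epsilon\to0$:
$$b\ge\frac{(1-\pi)L|y|-\pi m}{mL\sqrt{\pi(1-\pi)}\,(1+|y|)}\ge\frac{\sqrt\tau\,(\kappa-K)}{L(K+\tau)} .$$
The last step holds because the middle expression increases in $|y|$, and $|y|\ge\tau/K$. Let $\tau\to K$.

*Attainment* (compare [5]). Take $1/\lambda=1/\lambda_0+c$ with $c=\frac{\kappa-K}{L(K-1)}$. The envelopes $\tilde F_i$ with parameter $\lambda$ lie in $\mathcal F_{\tilde m,\tilde L}$, where $1/\tilde m=1/m+c$ and $1/\tilde L=1/L+c$. Thus $\tilde L/\tilde m=K$. With the shared prior and $\alpha\beta=2/(\tilde m+\tilde L)$, the method is gradient descent on $\frac1N\sum_i\tilde F_i$. It contracts at rate $r$ to the minimizer $\tilde w$.

We have $\nabla\tilde F_i(w^*+cg_i)=g_i$. Proposition 2 therefore gives $\nabla\tilde F_i(\tilde w)=g_i+H_i(\tilde w-w^*-cg_i)$, where $H_i$ has spectrum in $[\tilde m,\tilde L]$. Averaging yields
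$$\bar H(\tilde w-w^*)=\frac cN\sum_iH_ig_i .$$
If $\tilde w\ne w^*$, let $v$ be the unit vector along $\tilde w-w^*$ and put $a=\langle v,\bar Hv\rangle$. Since $(\tilde L-H_i)(H_i-\tilde m)\succeq0$,
$$\frac1N\sum_i|H_iv-av|^2\le(\tilde m+\tilde L)a-\tilde m\tilde L-a^2\le a^2\frac{(K-1)^2}{4K}.$$
Using $\bar g=0$ and the Cauchy–Schwarz inequality,
$$a|\tilde w-w^*|=\frac cN\sum_i\langle H_iv-av,g_i\rangle\le ca\sigma\frac{K-1}{2\sqrt K}=a\sigma\frac{\kappa-K}{2L\sqrt K}.$$
Both hypotheses follow, with the claimed $b$. ∎

#### A.5.3 Proof of Theorems 3 and 4

Put $B_t=\rho^tR_0+\sigma\sqrt{\delta/(1-\rho)}$, with $\delta=0$ in Theorem 3. We first show, in both settings, that
$$\mathbf EV_t\lesssim B_t^2\ \ (t\ge1),\qquad \mathbf E|\zeta_t|^2\lesssim B_t^2\ \ (t\ge0). \tag{12}$$

*Setting of Theorem 3.* The function $D/(1-\rho)^2=1+(1+\rho)/(1-\rho)^2$ increases in $\rho$, and is below $13$ at $\rho=(\sqrt5-1)/2$. So Eq. (5) holds, with $\hat L=L$. Since $\zeta_t=0$, Lemma 3 gives Eq. (12).

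*Setting of Theorem 4.* Here $\rho\ge0.9$, so $\rho^2-\nu\ge0.4$. After normalization, $m=2$, $L=2\kappa$ and $\hat L\ge100\kappa$, so Eq. (5) holds. Strong convexity and smoothness give
$$\phi(y_t)\ge\tfrac12\mathcal E(y_t)\ge\frac{\|h_t\|^2}{8\kappa},\qquad \tfrac12\|u_t\|^2\le(2\kappa-1)\phi(y_t).$$
Hence $\gamma\psi_t\ge\frac12\hat L\phi(y_t)$. Since $\gamma\le\frac12\hat L(1-\rho)$, we obtain $\|h_t\|^2\le8\kappa(1-\rho)\psi_t$.

Next, $s/(1-\rho)=(1+\rho)/D\le1$. The variance formula for sampling without replacement then yields
$$\mathbf E|\zeta_t|^2\le\delta\,\mathbf E\|g+h_t\|^2\le2\delta\sigma^2+\tfrac1{10}\mathbf E\psi_t .$$
Insert this in Eq. (8). The quantity $\tilde V_t=\mathbf EV_t-\frac1{10}\mathbf E\psi_{t-1}$ is at least $0.9\,\mathbf EV_t$ and satisfies
$$\tilde V_{t+1}\le\rho^2\tilde V_t+8\delta\sigma^2 .$$
Unrolling this, with the initial bounds of Lemma 3 and $\psi_t\le V_{t+1}$, gives Eq. (12).

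*From $V_t$ to $\Delta^t$.* Measure all vectors in root mean square. By Eq. (12) and Lemma 3, $\xi_t$ and $e_t$ are $\lesssim B_t$. So is $\bar u_t=\xi_{t+1}-\rho\xi_t+\zeta_t$. Eq. (7) gives
$$Z_{t+1}=\nu Z_t-\nu\bar u_t-2\rho\xi_{t+1}+\zeta_t .$$
Since $\nu/\rho<0.62$, summing a geometric series shows that $Z_t\lesssim B_t$. The definition of $\xi_t$ then bounds $W_t$, and $X_t=Z_t-W_t+ke_t$ is bounded as well. Divide by $\chi\ge1/(1-\rho)$ and undo the normalization:
$$\mathbf E\Delta^t\lesssim\rho^{2t}\Delta^0+(1-\rho)\,\delta\sigma^2/\hat m^2 .$$
For the round count in Theorem 4, take $(1-\rho)^{-1}=10\sqrt\kappa+160\delta\kappa+2C\delta\sigma^2/(m^2\epsilon)$.

*Exactness of the rate in Theorem 3.* Take $F_i=\frac m2|\cdot|^2$, empty memory and $w^0\ne0$. Then $u_t=0$, so $\xi_t=\rho^t\xi_0$ with $\xi_0=-W_0/(1+2\rho)$. Hence $\Delta^t\gtrsim\rho^{2t}\Delta^0$. Finally, $1-\rho=\sqrt{D/\kappa}$, where $D\ge7/4$ and $D\to2$ as $\kappa\to\infty$. ∎

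#### A.5.4 Proof of Theorem 5

Give all clients the envelope $\frac\ell2|\cdot|^2$, with $\ell\in\{m,L\}$. We have $1+\ell c>0$, because $c>-1/\lambda_0\ge-1/L$. By Eq. (3), the pair $(w,\bar q)$ evolves linearly, and its eigenvalues are the roots of
$$P_\ell(z)=(z-1)(z-\eta)+\ell\big[s(z-\eta)+c(z-1)^2\big].$$
These roots have modulus at most $r$, so $P_\ell(\pm r)\ge0$.

By calibration, $c$ has the sign of $\alpha\lambda-1$. If $c=0$, then $1-\ell s$ is a root for both values of $\ell$, which gives $r\ge(\kappa-1)/(\kappa+1)$.

If $c<0$, then $P_\ell(\eta)<0$, so $r>\eta$. If $c>0$, then for $\ell=L$ the deviations $q^\perp$ are multiplied by $(\eta+Lc)/(1+Lc)$ in each round. So again $r>\eta$, and moreover $Lc\le(r-\eta)/(1-r)$. In both cases, $P_m(r)\ge0$ and $P_L(-r)\ge0$ give
$$\kappa(1-r)\le Ls+Lc\,\frac{(1-r)^2}{r-\eta},\qquad Ls\le1+r+Lc\,\frac{(1+r)^2}{r+\eta}.$$
For $c<0$, these imply $\kappa\le(1+r)/(1-r)$. For $c>0$, they imply $\kappa(1-r)^2\le3+r^2\le4$. Since $(\kappa-1)/(\kappa+1)\ge1-2/\sqrt\kappa$, both claims follow. ∎
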